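# Assortment Optimization Over Time When the Static Problem Is Solved

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we ask how much an exact solution of the static assortment problem helps a firm that can launch only one product per period and can never withdraw one. We assume that revenue is monotone and submodular, and that an optimal assortment of every capacity is supplied with the input. We give a 0.86-approximation algorithm for total revenue, and show that a 0.9-approximation is NP-hard, even for a weighted coverage choice model with equal prices. For the complementary objective, the revenue lost while the assortment is being built, we find the exact threshold. Let μ = 1.7955… be the minimum of (q+1)/(2 ln q) over q > 1. A known scaling argument attains the ratio μ, and we prove that every smaller constant is NP-hard to attain. Thus μ is also the threshold for weighted min-sum set cover when optimal maximum coverage solutions of all sizes are given.

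## 1 Introduction

A firm that builds its product line gradually faces two difficulties. It must find good assortments of each size, and it must reconcile them, because the best small assortment need not be contained in the best large one. Much of the assortment literature addresses the first difficulty. Here we remove it by handing the firm an optimal assortment of every size, and we measure how hard the second remains.

Davis, Topaloglu and Williamson [4] introduced assortment optimization over time and proved two guarantees under separate hypotheses. They obtain 1/2 for monotone choice models whose capacitated problem can be solved exactly, and 1 − 1/e for monotone submodular revenue. They also prove NP-hardness, but for a model whose capacitated problem is itself NP-hard. This leaves open how far their guarantees can be improved when both hypotheses hold. We show that, unless P = NP, the best ratio for revenue lies between 0.86 and 0.9, and the best ratio for lost revenue is exactly μ. We do not close the gap for revenue.

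Several authors study related ordering problems. Bernstein et al. [2] seek orderings that are competitive at every cardinality, and build them by concatenating optimal solutions of increasing size. For monotone submodular functions, Bienkowski et al. [3] obtain an ordering with every prefix within a factor 1.373 of optimal, which yields 0.728 of the optimal total revenue. Asadpour et al. [1] show that 1 − 1/e is the threshold when the function may vary with the period and no static solutions are supplied. For coverage functions, lost revenue is the min-sum set cover objective, whose threshold without static solutions is 4 by Feige, Lovász and Tetali [6]. The constant 2μ appears in the work of Goemans and Kleinberg [7] on minimum latency. Halldórsson, Kortsarz and Shachnai [8] obtain μ for sum coloring when maximum k-colorable subgraphs can be computed. Our upper bound of μ adapts their argument, and our contribution for this objective is the matching lower bound.

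Our reduction starts from weighted disjoint copies of a hard coverage instance, as in [6] and in Rubinstein and Zhao [9], who also analyze how a budget is best divided among such copies. On these instances, optimal static solutions would reveal an optimal ordering. We therefore add decoy products, which form an optimal assortment at every capacity but combine poorly over time. The decoys slice a cube along independent coordinates, in the spirit of the geometric examples in [3].

We fix notation in §2. The algorithm and its two guarantees are in §3, and the two lower bounds are in §4.

## 2 Preliminaries

There is a set $I$ of $n$ products, and offering $S\subseteq I$ earns expected revenue $R(S)$ per period. Throughout, $R$ is monotone, submodular and computable in polynomial time, with $R(\emptyset)=0$. A solution for horizon $T$ is a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_T$ with $|S_t|\le t$. By monotonicity, it suffices to consider the prefixes of an ordering of $I$. Running times may depend polynomially on $T$.

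Let $\mathrm{OPT}_k$ be the largest revenue of an assortment of at most $k$ products. We call an instance *statically solved* if it comes with an assortment $S_k^*$ of at most $k$ products attaining $\mathrm{OPT}_k$, for every $k$. The *revenue* and the *shortfall* of a solution are
$$\sum_{t=1}^T R(S_t)\qquad\text{and}\qquad \sum_{t=0}^T\bigl(\mathrm{OPT}_T-R(S_t)\bigr).$$
The same solutions maximize the first and minimize the second. We write OPT for the maximum revenue.

Our lower bounds use the choice model of [4, §4], with weights on the customer types. Each type has a positive rational weight and a set of acceptable products. A type arrives with probability proportional to its weight, and buys a uniformly random acceptable product on offer, if there is one. Every price equals the total weight, so $R(S)$ is the weight of the types that accept some product of $S$. We call this the *weighted coverage model*. Its revenue is monotone and submodular. It is also a monotone choice model in the sense of [4], since enlarging an assortment never raises the purchase probability of a product already in it. When $T=n$, the shortfall of an ordering is its weighted min-sum set cover cost.

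Finally, let $q=3.5911\ldots$ solve $q\ln q=q+1$, and let $\mu=q/2$. Then $\mu<2$, and
$$\frac{x+1}{2}\ge\mu\ln x\quad\text{for all }x\ge1,\text{ with equality at }x=q. \tag{1}$$

## 3 Algorithm

The algorithm works in phases determined by capacities $1\le k_1<k_2<\dots\le T$. Phase $j$ lasts $k_j$ periods and ends at time $t_j=k_1+\dots+k_j$, where $t_0=0$. In each period of the phase, we launch the remaining product of $S^*_{k_j}$ with the largest marginal revenue, if any remains. We stop at time $T$, possibly in the middle of a phase.

Let $G$ be the piecewise linear function through $(0,0)$ and the points $(t_j,\mathrm{OPT}_{k_j})$, constant after the last point.

**Observation 3.1** *For $0\le t\le T$, we have $R(S_t)\ge G(t)$.*

**Proof:** Suppose that a phase of capacity $k$ starts from $S$. By submodularity, its $k$ gains are nonincreasing. After $i$ periods, the revenue is therefore at least $(1-i/k)R(S)+(i/k)R(S\cup S_k^*)$. The claim follows by monotonicity and induction on the phases. ∎

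The algorithm chooses the capacities that maximize $\sum_{t=1}^TG(t)$. It finds them in polynomial time by dynamic programming, with the elapsed time and the last capacity as the state. To analyze it, we need only exhibit good capacities. We start with the shortfall, following [8].

**Theorem 3.2** *On statically solved instances, the algorithm's shortfall is at most $\mu$ times the minimum.*

**Proof:** Let $\Delta_c=\mathrm{OPT}_c-\mathrm{OPT}_{c-1}\ge0$. Every solution has shortfall at least $\sum_{t=0}^T(\mathrm{OPT}_T-\mathrm{OPT}_t)=\sum_{c=1}^T c\Delta_c$.

Draw $\xi$ uniformly from $[0,1)$, and set $k_j=\min\{T,\lfloor q^{j-1+\xi}\rfloor\}$, stopping when $k_j=T$. Fix $c\le T$, let $j$ be the first phase with $k_j\ge c$, and put $x=q^{j-1+\xi}$. The coefficient of $\Delta_c$ in $\sum_{t\ge0}(\mathrm{OPT}_T-G(t))$ is
$$t_{j-1}+\frac{k_j+1}{2}\le\frac{x-q^\xi}{q-1}+\frac{x+1}{2}.$$
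Both $x/c$ and $q^\xi$ have mean $(q-1)/\ln q$. The expected coefficient is thus at most $\mu c+1/2-1/\ln q\le\mu c$. Summing over $c$ and applying Observation 3.1 finishes the proof. ∎

**Theorem 3.3** *On statically solved instances, the algorithm earns at least $(0.8608-5/T)\,\mathrm{OPT}$. Consequently, these instances admit a polynomial-time 0.86-approximation algorithm for revenue.*

**Proof:** We may assume $T\ge6$. Let $o(t)$ be the revenue in period $t$ of an optimal ordering, interpolated linearly on $[0,T]$. If one gain exceeded the preceding gain, exchanging the two products would improve the ordering. Hence $o$ is concave and nondecreasing. Also,
$$\mathrm{OPT}=\int_0^To+\frac{o(T)}2\ge \frac T2\,o(T).$$

For $0<a<b\le1$, let $G_{a,b}$ be piecewise linear through $(0,0)$, $(aT,o(aT))$ and $((a+b)T,o(bT))$, and constant afterwards. Then
$$\frac1T\int_0^TG_{a,b}=\Bigl(1-\frac a2-\phi\Bigr)o(aT)+\phi\, o(bT),$$
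where $\phi=1-a-b/2$ if $a+b\le1$, and $\phi=(1-a)^2/(2b)$ otherwise.

Sum this identity over the four pairs $(.056,.702)$, $(.186,.845)$, $(.347,.935)$ and $(.524,.985)$. The result is $\sum_{i=1}^8c_i\,o(x_iT)$, where $\sum_ic_i=3.4435$ exactly. Divide $[0,1]$ into consecutive intervals of lengths $c_i/3.4435$. The table gives the coefficients and the midpoints of these intervals to four decimal places.

| $x_i$ | .056 | .186 | .347 | .524 | .702 | .845 | .935 | .985 |
|---|---|---|---|---|---|---|---|---|
| $c_i$ | .3790 | .5149 | .5985 | .6230 | .5930 | .3921 | .2280 | .1150 |
| midpoint | .0550 | .1848 | .3465 | .5239 | .7004 | .8435 | .9335 | .9833 |

Each $x_i$ exceeds the corresponding midpoint. By monotonicity and Jensen's inequality, $T\sum_ic_i\,o(x_iT)\ge3.4435\int_0^To$. So one of the four pairs satisfies $\int_0^TG_{a,b}\ge0.8608\int_0^To$.

For this pair, use the capacities $\lceil aT\rceil$ and $\lceil bT\rceil$. Rounding lengthens each phase by less than one period, and $\mathrm{OPT}_{\lceil x\rceil}\ge o(x)$. Hence $G(t+2)\ge G_{a,b}(t)$, and
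$$\sum_{t=1}^TG(t)\ge\int_0^TG_{a,b}-2o(T)\ge0.8608\,\mathrm{OPT}-\frac52o(T)\ge\Bigl(0.8608-\frac5T\Bigr)\mathrm{OPT}.$$
The factor is at least 0.86 once $T$ exceeds an absolute constant. Smaller horizons can be solved by enumeration in polynomial time. ∎

## 4 Hardness

We now prove our main result.

**Theorem 4.1** *Unless P = NP, the following hold for statically solved instances of the weighted coverage model.*

*(a) There is no polynomial-time 0.9-approximation algorithm for revenue.*

*(b) For every $\epsilon>0$, there is no polynomial-time $(\mu-\epsilon)$-approximation algorithm for the shortfall, even when $T=n$.*

We use the following result of Feige, Lovász and Tetali [6], which builds on Feige [5]. Fix $c_0,\epsilon>0$. Given a regular $r$-uniform hypergraph $(V,E)$, let $N=|V|/r$, so that each vertex lies in a $1/N$ fraction of the hyperedges. It is NP-hard to distinguish the case in which $N$ vertices cover all hyperedges from the case in which every set of $x\le c_0N$ vertices covers at most a fraction $1-(1-1/N)^x+\epsilon$ of them.

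Instances with bounded $N$ can be decided by enumeration, so we may take $N$ large. Taking $c_0$ large and $\epsilon$ small, we find that for every fixed integer $m$ it is NP-hard to distinguish these two cases.

- **Yes:** some $N$ vertices cover every hyperedge, necessarily exactly once.
- **No:** for every $x$, any $x$ vertices cover at most a fraction $1-\exp(-x/N)+1/m$ of the hyperedges.

**The construction.** Fix rational heights $h_1\ge\dots\ge h_m>0$. Let $v$ be the concave function with $v(0)=0$ that has slope $h_i$ on $[i-1,i]$ and is constant after $m$. For $0\le z\le h_1$, define
$$C(z)=\sum_i(h_i-z)_+\qquad\text{and}\qquad s(z)=|\{i:h_i>z\}|.$$
Then $C'=-s$ except at finitely many points, and
$$v(s(z))=C(z)+z\,s(z). \tag{2}$$
For $k=0,\dots,mN$, let $\theta_k\in[0,h_1]$ solve $C(\theta_k)=v(k/N)$. These numbers decrease from $h_1$ to $0$.

A customer is a tuple $(i,z,e,\omega)$, where $1\le i\le m$, $z\in[0,h_i]$, $e\in E$ and $\omega=(\omega_0,\dots,\omega_{m-1})\in[0,1)^m$. For each $i$, we weight $z$ and $\omega$ by Lebesgue measure and $e$ by the uniform distribution. The total weight is $v(m)$. There are two kinds of products.

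- For each $i$ and each vertex $u\in V$, there is a *vertex product* $(i,u)$. It is acceptable to the customers with first coordinate $i$ and $u\in e$.
- For $1\le l\le k\le mN$, there is a *decoy* $(k,l)$, of *size* $k$ and *class* $j=\lceil k/N\rceil-1$. It is acceptable to the customers with $z\ge\theta_k$ and $\omega_j\in[(l-1)/k,\,l/k)$.

To obtain finitely many types, cut the $z$-axis at all the $\theta_k$ and each $\omega$-axis at all the fractions $l/k$. This gives at most $m|E|(mN+1)(mN)^{2m}$ types with rational weights. For fixed $m$, the construction takes polynomial time. We set $T=mN$.

Consider an assortment $S$. Let it contain $y_iN$ vertex products of copy $i$, covering a fraction $f_i$ of $E$, and put $Y=\sum_iy_i$. Note that $f_i\le\min\{1,y_i\}$. Let $k(\omega)$ be the largest size of a decoy in $S$ whose condition on $\omega$ holds, or $0$ if there is none. Then
$$R(S)=\mathbb E_\omega\Bigl[\,v(m)-\sum_i\min\{h_i,\theta_{k(\omega)}\}(1-f_i)\Bigr]. \tag{3}$$

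We first show that the reduction can supply the static solutions without knowing which case it is in.

**Lemma 4.2** *In both cases, $\mathrm{OPT}_k=v(k/N)$ for every $k$. This value is attained by the set of all decoys of size $\min\{k,mN\}$. In the Yes case, some ordering has $R(S_t)=\mathrm{OPT}_t$ for every $t$.*

**Proof:** For $k\le mN$, the $k$ decoys of size $k$ earn $C(\theta_k)=v(k/N)$. We show that every $S$ satisfies $R(S)\le v(|S|/N)$.

Fix $\omega$, and write $x=k(\omega)/N$, $\theta=\theta_{k(\omega)}$ and $s=s(\theta)$. The bracket in (3) equals $v(x)+\sum_i\min\{h_i,\theta\}f_i$, and (2) gives $\theta s=v(s)-v(x)$. If $Y<s$, then by concavity and monotonicity the bracket is at most
$$v(x)+\theta Y=\Bigl(1-\frac Ys\Bigr)v(x)+\frac Ys\,v(s)\le v(x+Y).$$
If $Y\ge s$, the sum is largest when the $f_i$ are filled in order of index. The bracket is then at most $v(x)+\theta s+v(Y)-v(s)=v(Y)\le v(x+Y)$.

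The condition of a decoy of size $k$ holds with probability $1/k$. Bounding a maximum by a sum, we see that $\mathbb E[k(\omega)]$ is at most the number of decoys in $S$. Jensen's inequality now gives
$$R(S)\le v\bigl(\mathbb E[k(\omega)]/N+Y\bigr)\le v(|S|/N).$$

In the Yes case, launch the cover in copy 1, then the cover in copy 2, and so on. Each product launched in copy $i$ adds $h_i/N$, so $R(S_t)=v(t/N)$. ∎

We use one choice of heights for each part of the theorem. Each comes with an increasing concave function $F$ and a constant $\kappa$.

- **Choice (a):** $h_i=\lfloor m(\sqrt i-\sqrt{i-1})\rfloor/m$ with $m\ge4$, $F(x)=\sqrt x$ and $\kappa=1/2$. Here $F(i)-1\le v(i)\le F(i)$ for $i=1,\dots,m$.
- **Choice (b):** $h_1=1$ and $h_i=1/(i(i-1))$ for $i\ge2$, $F(x)=2-1/x$ and $\kappa=1/4$. Here $v(i)=F(i)$ for $i=1,\dots,m$.

The next lemma will show that, in the No case, a vertex product is worth only a fraction $\kappa$ of a unit of capacity.

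**Lemma 4.3** *For either choice, every $c\in\{1,\dots,m\}$ and all $y_i\ge0$ with sum $Y$,*
$$v(m)-\sum_i\min\{h_i,\theta_{cN}\}\exp(-y_i)\le F(c+\kappa Y).$$

**Proof:** Write $\theta=\theta_{cN}$. The case $c=m$ is immediate, so assume $\theta>0$. Choose $\lambda\in(0,\theta]$ with $\int_\lambda^\theta s(z)\,dz/z=Y$. Let $p_i=\min\{h_i,\theta\}$ and $y_i^*=(\ln(p_i/\lambda))_+$, so that $\sum_iy_i^*=Y$. The tangent line at $y_i^*$ gives
$$p_i\exp(-y_i)\ge\min\{h_i,\lambda\}-\lambda(y_i-y_i^*).$$
Summing over $i$, we find that the left side of the claim is at most $C(\lambda)$.

Let $\Lambda=F^{-1}$. We claim that $z\Lambda'(C(z))\le\kappa$ for $0<z<h_1$. For choice (a), (2) gives $C(z)\le\sqrt{s(z)}-zs(z)\le1/(4z)$, and $\Lambda'(C)=2C$. For choice (b), it gives $2-C(z)=1/s(z)+zs(z)\ge2\sqrt z$, and $\Lambda'(C)=(2-C)^{-2}$. Therefore
$$\Lambda(C(\lambda))=\Lambda(v(c))+\int_\lambda^\theta\Lambda'(C(z))\,s(z)\,dz\le c+\kappa Y.\qquad∎$$

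We now pass to a simpler scheduling problem. A *word* is a sequence of $T$ letters from $\{*,1,\dots,m-1\}$ in which each $j$ occurs at most $jN$ times. Suppose that its first $t$ letters include $YN$ stars and $n_j$ copies of each $j$. Select each $j$ independently with probability $n_j/(jN)$, and let $K$ be the largest index selected, or $0$ if there is none. Define
$$\Phi_t=\mathbb E\,F(1+K+\kappa Y).$$

An ordering of the products gives a word as follows. For each $j\ge1$, write $j$ for the first $jN$ decoys of class $j$, and write a star for every other product. The condition of a decoy of class $j\ge1$ has probability at most $1/(jN)$, and different classes use independent coordinates. Thus $k(\omega)$ is stochastically dominated by $(K+1)N$. By (3) and Lemma 4.3, in the No case we have
$$R(S_t)\le\Phi_t+v(m)/m. \tag{4}$$

Call a word *regular* if it has two properties. First, each $j$ that occurs does so in a single run, of length $jN$ unless the run is cut off by the end of the word. Second, these runs appear in increasing order of $j$.

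**Lemma 4.4** *Some regular word maximizes $\sum_{t=1}^T\Phi_t$.*

**Proof:** Take a maximizing word. Suppose that some position $p<T$ holds a letter $j$ that has occurred fewer than $jN$ times up to and including $p$, and that the next letter is not $j$. Take the first such $p$. Let $r$ be the position just before the next $j$, or $r=T$ if there is none.

The value $\Phi_t$ is affine in $n_j$, with slope
$$d_t=\frac1{jN}\,\mathbb E\bigl(F(1+j+\kappa Y)-F(1+K'+\kappa Y)\bigr)_+,$$
where $K'$ is defined like $K$ but ignores $j$. Since $F$ is increasing and concave, $d_t$ is nonincreasing in $t$.

Consider two changes. The first moves the letter at position $p$ to position $r$, and changes the objective by
$$\Phi_r-\Phi_p-\sum_{t=p+1}^{r}d_t.$$
The second inserts a $j$ after position $p$, and deletes the next old $j$, or the last letter if there is none. It changes the objective by
$$\Phi_p-\Phi_r+\sum_{t=p}^{r-1}d_t.$$
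These two quantities sum to $d_p-d_r\ge0$, and the first is at most zero. So the second change preserves optimality. It also moves the first offending position to the right, and repeating it yields the first property.

Finally, a run of $j$ that follows a complete run of a larger index has no effect on $K$. We may replace it by stars. ∎

Measure time in units of $N$ periods, and let the letter counts grow linearly within each period. A regular word then gives a continuous nondecreasing function $\Phi(\tau)$ on $[0,m]$. Let $k$ be the index of the last completed run, initially $0$. Time is divided into intervals of two kinds.

- During a *drift*, $Y$ grows at unit rate and $\Phi=F(1+k+\kappa Y)$.
- A *block* of size $j>k$ lasts $j$ time units. During it, $Y$ is fixed, and $\Phi$ moves linearly from $F(1+k+\kappa Y)$ to $F(1+j+\kappa Y)$.

The last block may be unfinished. By (4) and Lemma 4.4, in the No case there is a regular word with
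$$\mathrm{OPT}\le N\int_0^m\Phi(\tau)\,d\tau+F(2m)+Nv(m). \tag{5}$$
It remains to bound the integral for each choice of heights.

**Lemma 4.5** *For choice (b), every regular word satisfies $\int_0^m(2-\Phi)\ge(\mu-o(1))\ln m$, where the $o(1)$ term depends only on $m$.*

**Proof:** Put $A=1+Y/4$ and $U=2-\Phi$, so that $U=1/(k+A)$ outside blocks. We use the potential
$$P(k,A)=\ln(k+A)+\frac A{k+A},\qquad\text{for which}\qquad\frac{\partial P}{\partial k}=\frac k{(k+A)^2},\quad\frac{\partial P}{\partial A}\le\frac2{k+A}.$$
We claim that on every drift and every complete block, $\int U$ is at least $\mu$ times the increase in $P$. During a drift, $dP/d\tau\le U/2$, and the claim follows from $\mu<2$.

Now consider a block that takes $k$ to $j$. Let $Z$ be a positive random variable with $\Pr[Z\le x]=x^2/(x+A)^2$. Then $\mathbb E[1/\max\{x,Z\}]=1/(x+A)$ for all $x\ge0$. Over the block, we therefore have
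$$\int U=\mathbb E\Bigl[\frac j2\Bigl(\frac1{\max\{k,Z\}}+\frac1{\max\{j,Z\}}\Bigr)\Bigr],$$
while
$$P(j,A)-P(k,A)=\int_k^j\Pr[Z\le x]\frac{dx}x=\mathbb E\Bigl[\ln\frac{\max\{j,Z\}}{\max\{k,Z\}}\Bigr].$$
If $Z\ge j$, the logarithm vanishes. If $Z<j$, apply (1) with $x=j/\max\{k,Z\}$. This proves the claim.

Let $\tau_0$ be the start of the unfinished block, or $m$ if there is none, and let $M$ be the value of $k+A$ at $\tau_0$. Since $P(0,1)=1$, the claim gives $\int_0^mU\ge\mu(\ln M-1)$. Moreover, $U\ge1/M$ up to $\tau_0$, and $U$ is linear and positive afterwards, so $\int_0^mU\ge m/(2M)$. The first bound proves the lemma if $M\ge m/(4\ln m)$, and the second proves it otherwise. ∎

**Lemma 4.6** *For choice (a), every regular word satisfies*
$$\int_0^m\Phi\le\sqrt{\frac{200}{247}}\cdot\frac23m^{3/2}+m.$$

**Proof:** Define the *level* $\ell(\tau)=\mathbb E\sqrt{K+Y/2}$, so that $\Phi\le\ell+1$. Extend the schedule by finishing its last block and then drifting forever. Let $\tau(u)$ be the time at which level $u$ is reached, and let $w=\ell(m)$. We will show that
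$$\int_0^w\tau(u)\,du\ge\frac{247}{600}w^3. \tag{6}$$
This gives $\int_0^m\ell\le mw-\frac{247}{600}w^3$, and maximizing over $w$ proves the lemma.

We prove (6) for arbitrary real block sizes, so by rescaling we may take $w=1$. Define the *delay* $D(u)=\tau(u)-u^2$. We must show that $\int_0^1D\ge47/600$.

*Delay within a block.* Call a level *settled* if it is not reached in the interior of a block. At a settled level $a$, with $A=Y/2$, we have $a^2=k+A$ and $\tau(a)\ge k+2A$. Hence $D(a)\ge A$. During a drift, $D'(u)=2u$. A block from level $a$ to level $b$ lasts $b^2-A$ time units. At $u=a+\eta(b-a)$ with $0\le\eta\le1$, we therefore have
$$\begin{aligned}D(u)&=D(a)+\eta(a^2-A)+(u-a)(b-u)\\&\ge(1-\eta)D(a)+\eta a^2+(u-a)(b-u).\end{aligned} \tag{7}$$
Since $a^2\ge A$, the delay never falls below its value at an earlier settled level. In particular, $D\ge0$.

*Delay after a settled level.* Let $b$ be settled, with $D(b)\ge d$ for some $0\le d\le b^2$, and put $\sigma=\sqrt{b^2-d}$. We claim that
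$$D(b+y)\ge b^2-(\sigma-y)_+^2\qquad\text{for all }y\ge0. \tag{8}$$
Until the next block begins, this follows from $D(b+y)\ge b^2-\sigma^2+2\sigma y$. Suppose that the next block goes from level $b+y_0$ to level $b+y_0+L$. Put $\sigma_0=(\sigma-y_0)_+$ and $\zeta=y-y_0$. For $0\le\zeta\le L$, (7) gives
$$b^2-D(b+y)\le\Bigl(1-\frac\zeta L\Bigr)(\sigma_0^2-\zeta L)=\sigma_0^2+\zeta^2-\zeta\Bigl(L+\frac{\sigma_0^2}L\Bigr).$$
This is nonpositive if $\zeta\ge\sigma_0$, and it is always at most $(\sigma_0-\zeta)^2$. After the block, $D\ge b^2$. This proves (8).

Suppose also that $1/2\le b\le1$, and write $\delta=1-b$ and $g=\delta^2(1-4\delta/3)$. We have $(\sigma-y)_+\le(\sigma/b)(b-y)$ for $0\le y\le\delta$. Integrating (8) then gives
$$\int_b^1D\ge g+d\,(\delta-g/b^2). \tag{9}$$

*Reduction to two variables.* If level $1/2$ is settled, then (9) with $b=1/2$ and $d=0$ gives $\int_0^1D\ge1/12$, which suffices. Otherwise, some block goes from a level $a<1/2$ to a level $b>1/2$. On this block, (7) gives
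$$D(u)\ge(u-a)\Bigl(b-u+\frac{a^2}{b-a}\Bigr).$$
The right side increases with $b$ for $b\ge2a$, so if $b>1$ we may replace $b$ by $1$ in this bound. Integrate it over $[a,b]$, and if $b<1$, add (9) with $d=a^2$. We obtain
$$\int_0^1D\ge f:=\frac{b^3}6-\frac{ab^2}2+a^2-\frac{2a^3}3+g\Bigl(1-\frac{a^2}{b^2}\Bigr),$$
where $a$ and $\delta=1-b$ lie in $[0,1/2]$. We check that $f\ge47/600$ in two cases.

*Case $\delta\ge0.3$.* We have $g/b^2\le2\delta/3$, because $(1-2\delta)(2-3\delta)\ge0$. Together with $a\le1/2$, this gives
$$f\ge\frac{b^3}6+g-\frac{ab^2}2+\frac{2b}3a^2\ge\frac7{96}b^3+g.$$
The last expression is concave in $\delta$ on $[0.3,0.5]$. It exceeds $0.079>47/600$ at both endpoints.

*Case $\delta\le0.3$.* We have $g/b^2\le\delta^2(1+3\delta/4)$, because
$$(1+3\delta/4)(1-\delta)^2-(1-4\delta/3)=\delta(1-3\delta)^2/12.$$
Put $x=1/2-a$ and $p=\delta-\delta^2$. Expanding $f$, and then using $a^2\le a/2\le1/4$, we get
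$$\begin{aligned}f&\ge\frac1{12}+\frac23x^3-x\delta+\Bigl(\frac32-\frac a2-a^2\Bigr)\delta^2-\Bigl(\frac32+\frac34a^2\Bigr)\delta^3\\&\ge\frac1{12}+\frac23x^3-px+\delta^2-\frac{27}{16}\delta^3.\end{aligned}$$
Minimizing over $x\ge0$ and applying the arithmetic-geometric mean inequality gives
$$\frac23x^3-px\ge-\frac{\sqrt2}3p^{3/2}\ge-\frac p{13}-\frac{13p^2}{18}.$$
Hence
$$f-\frac{47}{600}\ge\frac1{200}-\frac\delta{13}+\frac{83}{234}\delta^2-\frac{35}{144}\delta^3-\frac{13}{18}\delta^4.$$
Subtract from the right side the polynomial
$$(\delta-0.14)^2(0.24-0.45\delta-0.73\delta^2)=0.004704-0.07602\delta+0.351692\delta^2-0.2456\delta^3-0.73\delta^4,$$
which is nonnegative on $[0,0.3]$. Comparing coefficients, what remains is at least $0.000296-0.00091\delta>0$. ∎

**Proof of Theorem 4.1:** By Lemma 4.2, the reduction produces a statically solved instance in polynomial time. The asymptotic notation below refers to $m\to\infty$, uniformly in the hypergraph.

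For part (a), use choice (a). In the Yes case,
$$\mathrm{OPT}=\sum_{t=1}^Tv(t/N)\ge N\Bigl(\frac23m^{3/2}-O(m)\Bigr).$$
In the No case, (5) and Lemma 4.6 give
$$\mathrm{OPT}\le N\Bigl(\sqrt{\frac{200}{247}}\cdot\frac23m^{3/2}+O(m)\Bigr).$$
Since $200/247<0.81$, a 0.9-approximation algorithm would distinguish the two cases when $m$ is a large enough constant.

For part (b), use choice (b). In the Yes case, the minimum shortfall is at most
$$N\sum_{i=0}^{m-1}\bigl(v(m)-v(i)\bigr)\le N(\ln m+3).$$
In the No case, every shortfall is at least $Tv(m)-\mathrm{OPT}$. By (5) and Lemma 4.5, this is at least
$$N\Bigl(\int_0^m(2-\Phi)-5\Bigr)\ge N(\mu-o(1))\ln m.$$
A $(\mu-\epsilon)$-approximation algorithm would again distinguish the cases for a large enough constant $m$. Extending the horizon from $mN$ to $n$ adds only nonnegative terms to the shortfall, and these terms vanish for the ordering of Lemma 4.2. So the same bounds hold when $T=n$. ∎

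We close with a remark on what the static solutions provide. They are optimal for the given prices and the full product set, and this is the only use that the algorithm of [4] makes of its capacitated subroutine. Theorem 4.1 does not apply to a subroutine that can also solve the problem after prices are changed or products are deleted. On our instances, such a subroutine could discard the decoys and find the cover.
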